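\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Degree Sequence Optimization\\ with a Prescribed Number of Edges\\
Can Be NP-Intermediate, Assuming ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of choosing a prescribed number of edges of a graph so as to maximize the
sum of a fixed function of the resulting degrees. Assuming the Exponential Time Hypothesis (ETH),
we show that it has no dichotomy into polynomial and NP-hard cases. For instance, deciding if a
subcubic graph has a subgraph with exactly $e$ edges and no vertex of degree two takes
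quasi-polynomial time, but under ETH not polynomial time. More generally, fix a finite set $B$ of
degrees containing $0$ and $1$, and minimize the total distance of the degrees from $B$. This is
polynomial if $B$ is an interval and NP-hard if $B$ has a gap of length at least two. In all
remaining cases we give a deterministic quasi-polynomial algorithm, and show that a polynomial one
would imply FPT $=$ W[1] and refute ETH.
\end{abstract}

\section{Introduction}

Let $H=(V,F)$ be a simple graph with $n$ vertices and $m$ edges. Subgraphs $G\subseteq H$ are
spanning and are identified with their edge sets, so $|G|$ is the number of edges of $G$. The degree
of $v$ in $G$ is $d_v(G)$. For a function $f$ on $\N=\{0,1,\dots\}$ we put
$f(G):=\sum_{v\in V}f(d_v(G))$. We fix $f$ and study the following problem.

\medskip\noindent{\bf Prescribed-size Degree Sequence Optimization.}
Given $H$ and $0\le e\le m$, solve
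$${\bf PDSO}:\quad \max\ \{f(G)\ :\ G\subseteq H,\ |G|=e\}\ .$$

Apollonio and Seb\H{o} \cite{AS} showed that PDSO is polynomial for concave $f$ and NP-hard for
$f(x)=x^2$. Meunier and Onn \cite{MO} give a detailed proof of the latter fact, and use the optimal
values for $x^2$ to compute the critical roots of a graph. They also look, among polynomials of low
degree, for the border between the polynomial and the NP-hard cases when the number of edges is
free. One would like to draw such a border for PDSO and all functions. We show that under ETH this
is impossible, already for a cubic polynomial over graphs of maximum degree three.

Our functions come from the general factor problem. Let $B\subset\N$ be finite and nonempty.
A {\em $B$-factor} is a subgraph with all degrees in $B$. If $b<b'$ are successive elements of $B$
with $b'-b\ge2$, the integers between them form a {\em gap} of length $b'-b-1$. We say that $B$ has
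{\em short gaps} if no gap is longer than one. Let
$$f_B(x)\ :=\ -\min\{|x-b|:b\in B\}\ .$$
Then $-f_B(G)$ is the deficiency of $G$ in the sense of Lov\'asz \cite{Lov}. Deciding if the optimal
value of PDSO with $f_B$ is zero is the following problem, which lies in NP.

\medskip\noindent{\bf Exact $B$-Factor.}
Given $H$ and $e$, decide if $H$ has a $B$-factor with exactly $e$ edges.

\begin{example}\label{example}
Let $B=\{0,1,3\}$ and let $H$ be subcubic. On the possible degrees we have
$2f_B(x)=x(x-1)(x-3)$, and PDSO asks for $e$ edges that leave the fewest vertices of degree $2$.
For $H=K_4$ and $e=0,\dots,6$, the optimal values with $f_B$ are $0,0,0,0,-2,-2,0$.
\end{example}

Here is our main result. Logarithms are to base $2$, and implied constants depend on $B$.

\begin{theorem}\label{main}
Fix a finite set $B\subset\N$ containing $0$ and $1$, and let $\Delta:=\max B$.
\begin{enumerate}
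\item If $B$ is an interval, then PDSO with $f_B$ is solvable in polynomial time.
\item If $B$ has a gap of length at least two, then Exact $B$-Factor is NP-complete.
\item Otherwise, both of the following hold.
\begin{enumerate}
\item PDSO with $f_B$ is solvable over all graphs in deterministic time
$n^{O((\log n)^{\kappa}\log\log n)}$, where $\kappa:=2\lfloor\Delta/2\rfloor$.
\item Exact $B$-Factor is not in P unless FPT $=$ W[1], and has no algorithm running in time
$n^{o(\log\log n/\log\log\log n)}$ unless ETH fails. This holds even over graphs of maximum degree
at most $\Delta$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Part 1 is the case of \cite{AS} with the concave function $f_B(x)=-\max\{0,x-\Delta\}$. The heart of
the theorem is part 3. A quasi-polynomial algorithm for an NP-hard problem would refute ETH, so we
obtain the following.

\begin{corollary}
Assume ETH. For every $B$ as in part 3, Exact $B$-Factor is neither in P nor NP-complete.
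Moreover, PDSO with $f(x)=x(x-1)(x-3)$ over subcubic graphs is neither polynomial nor NP-hard.
\end{corollary}

It is the exactness of the size that causes this. For short gaps, Cornu\'ejols \cite{Cor} finds a
$B$-factor in polynomial time, and Dudycz and Paluch \cite{DP} find one of maximum weight; see also
\cite{Kob,SZ,SX}. For perfect matchings, prescribing a polynomially bounded weight leaves the problem
in RP \cite{MVV}. Theorem \ref{main} shows that general factors behave differently. It also contrasts
with the dichotomy of Bulatov and Marx \cite{BM} for constraint satisfaction with cardinality
constraints, where a variable may occur any number of times, whereas an edge occurs at just two
vertices. Intermediate problems can be built by diagonalization \cite{Lad}, and there are natural
candidates such as domination in tournaments \cite{MV}, whose optimal solutions have logarithmic
size. Our problems are defined by a finite set of degrees alone.

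\medskip
In Section \ref{near} we study factors whose weight is $g$ below the maximum. For bounded degree
lists with short gaps, Theorem \ref{proximity} shows that some such factor, if one exists, agrees in
type with a given optimal factor at all but $O(g\log(g+1))$ vertices. This lets us find it in time
$n^{O(g\log(g+1))}$, extending to general factors the algorithm of El Maalouly, Haslebacher, Taubner
and Wulf \cite{EHTW} for nearly optimal perfect matchings.

In Section \ref{fewer} we show that, for $B$ as in part 3, every size which is polylogarithmically
below the size of a $B$-factor is attained. In Section \ref{algorithm} we combine the two results to
prove part 3(a). In Section \ref{hard} we prove part 3(b), by showing that the few sizes just below
the maximum can encode a W[1]-hard problem. Finally, in Section \ref{long} we prove part 2.

The upper and lower bounds in part 3 do not match, and we do not classify the sets that miss $0$ or
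$1$; see Questions \ref{q1} and \ref{q2}.

\section{Factors of nearly maximum weight}
\label{near}

In this section the edges carry integer weights $w$, and every vertex $v$ has its own {\em list}
$B_v\subseteq\{0,\dots,d_v(H)\}$ with short gaps. A {\em factor} is a subgraph $G$ with
$d_v(G)\in B_v$ for all $v$. Cutting the sorted list $B_v$ between every two consecutive integers
splits it into {\em blocks}, each of the form $\{a,a+2,\dots,b\}$. For factors $G,G'$, let
$\delta(G,G')$ be the number of vertices $v$ for which $d_v(G)$ and $d_v(G')$ lie in different
blocks. Note that $\delta$ satisfies the triangle inequality.

We use the following theorem of Dudycz and Paluch \cite{DP}; see
\cite[Corollary 3.5 and Theorem 6.1]{Kob}. It also holds with loops and parallel edges, since edges
can be subdivided by vertices with list $\{0,2\}$.

\begin{theorem}[Dudycz and Paluch]\label{DP}
If a factor exists, then one of maximum weight can be found in polynomial time. If a factor $G$ is
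not of maximum weight, then there is a heavier factor $G'$ with $\delta(G,G')\le2$.
\end{theorem}

The main result of this section is the following.

\begin{theorem}\label{proximity}
Fix $\Delta\ge1$. Suppose every list has short gaps and is either an interval or a subset of
$\{0,\dots,\Delta\}$. Let $X$ be a factor of maximum weight and let $g\ge1$. If some factor has
weight $w(X)-g$, then there is such a factor $Y$ with $\delta(X,Y)=O(g\log(g+1))$, where the constant
depends only on $\Delta$.
\end{theorem}

Among the factors of weight $w(X)-g$, choose $Y$ so that the symmetric difference $X\oplus Y$ is
smallest. We first encode $X\oplus Y$ by a multigraph $K$, using the standard decomposition into
trails.

Give the edges of $X\setminus Y$ their weights and the edges of $Y\setminus X$ the negatives of their
weights. At each vertex $v$, pair as many edges of $X\setminus Y$ as possible with edges of
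$Y\setminus X$. This leaves $k_v:=|d_v(X)-d_v(Y)|$ unpaired edges at $v$, all of the same kind. If
$d_v(X)$ and $d_v(Y)$ lie in the same block, then $k_v$ is even, and we pair these edges too. The
pairs link the edges of $X\oplus Y$ into trails. Discard the trails that have no unpaired end, and
turn each other trail into an edge of $K$, possibly a loop, whose weight is the total weight of the
trail.

The vertices of $K$ are the $\delta(X,Y)$ vertices at which the blocks differ. Such a vertex $v$ has
degree $k_v$ in $K$, and we give it the list
$$A_v\ :=\ \{i\in\{0,\dots,k_v\}\ :\ d_v(Y)+\varepsilon_v i\in B_v\},\qquad
\varepsilon_v:=\operatorname{sign}(d_v(X)-d_v(Y))\ .$$
If $B_v$ is an interval then $A_v$ imposes no condition, and we split $v$ into $k_v$ leaves, each
with list $\{0,1\}$. Now $K$ has $N\ge\delta(X,Y)$ vertices and maximum degree at most $\Delta$.
Writing $k_v$ for the degree of any vertex $v$ of $K$, the list $A_v$ has short gaps and contains $0$
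and $k_v$ in different blocks.

Call $Z\subseteq K$ a {\em cofactor} if $K\setminus Z$ is a factor of $K$. Let $\tilde Z$ be the union
of the trails that make up $Z$. If $Z$ is a factor of $K$, then $Y\oplus\tilde Z$ is a factor of $H$
of weight $w(Y)+w(Z)$. Indeed, at the vertices of $K$ this is the definition of $A_v$, and at any
other vertex the degree moves from $d_v(Y)$ towards $d_v(X)$ by an even number not exceeding $k_v$.
Likewise, if $Z$ is a cofactor, then $X\oplus\tilde Z$ is a factor of $H$ of weight $w(X)-w(Z)$. The
choices of $X$ and $Y$ therefore give:
\begin{itemize}
\item[(i)] every cofactor of $K$ has nonnegative weight;
\item[(ii)] every factor of $K$ has weight at most $g$, and no nonempty factor has weight $0$.
\end{itemize}
Call a factor of $K$ {\em good} if it is nonempty and has nonnegative weight. By (ii), a good factor
has weight at least $1$. If the edges of several factors cover pairwise disjoint vertex sets, then
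their union is a factor. So (ii) also gives:
\begin{itemize}
\item[(iii)] $K$ has at most $g$ pairwise vertex-disjoint good factors.
\end{itemize}

We now find good factors in two kinds of places. For the first, let $W$ be the following cubic planar
graph. Take four copies of $K_4$, subdivide two adjacent edges of the $i$-th copy by vertices $a_i$
and $b_i$, and add the edges $b_1a_2$, $b_2a_3$, $b_3a_4$, $b_4a_1$.

\begin{lemma}\label{ring}
Every subdivision of $W$ in $K$ contains a good factor.
\end{lemma}
\begin{proof}
Let $T_1:=\{v:1\in A_v\}$ and $T_2:=\{v:k_v-1\in A_v\}$. We claim that the subdivision contains a
cycle $C$ with $|V(C)\cap T_1|\ne1$ and $|V(C)\cap T_2|\ne1$.

Let $Q_1,\dots,Q_4$ be the four subdivided copies of $K_4$. Suppose some $Q_i$ misses $T_1$. If it has
two vertices in $T_2$, take a cycle of $Q_i$ through both. Otherwise take a cycle of $Q_i$ avoiding
$T_2$, which exists because $Q_i$ minus any vertex contains a cycle. The case where some $Q_i$ misses
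$T_2$ is symmetric. In the remaining case pick vertices $z_i$ of $Q_i$ with $z_1,z_2\in T_1$ and
$z_3,z_4\in T_2$. As $Q_i$ is $2$-connected, it has a path from $a_i$ to $b_i$ through $z_i$. These
four paths close up to the required cycle.

Since gaps are short, every vertex $v$ of $C$ outside $T_1$ has $2\in A_v$. If $C$ misses $T_1$ then
$C$ is a factor. Otherwise its vertices in $T_1$ cut it into paths with distinct ends, and each of
these paths is a factor. In the same way, using $T_2$, the cycle $C$ is partitioned into cofactors.
So $w(C)\ge0$ by (i), and one of the factors partitioning $C$ is good.
\end{proof}

The second place is a set of vertices with small boundary. The proof is a sensitivity argument, in
the spirit of the lemmas of Shao and \v{Z}ivn\'y \cite{SZ} and Shao and Xu \cite{SX} on how an
optimal factor reacts to the change of one list.

\begin{lemma}\label{region}
Let $U$ be a set of vertices of $K$, and suppose $b$ edges leave $U$. If $|U|>2b$ then $K[U]$
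contains a good factor.
\end{lemma}
\begin{proof}
Let $K_U$ consist of the edges with an end in $U$, where the outer end of each leaving edge is
replaced by a new leaf with list $\{0,1\}$. Let $P$ be the convex hull of the incidence vectors of
the factors of $K_U$. If $Z,Z'$ are adjacent vertices of $P$, then there are integer weights for
which $Z'$ is the only factor heavier than $Z$. Hence $\delta(Z,Z')\le2$ by Theorem \ref{DP}.

Let $\beta(Z)$ be the number of leaving edges in $Z$. Call a factor {\em extreme} if it maximizes
$w+\mu\beta$ over $P$ for some real $\mu$. If $Z$ is a factor of $K_U$ with $\beta(Z)=b$, then
$K_U\setminus Z$ is a cofactor of $K$, so $w(Z)\le w(K_U)$ by (i). Taking $\mu$ large, we see that
$Z_0:=K_U$ is extreme.

Let $Z$ be extreme with $\beta(Z)>0$. Consider the least $\mu$ for which $Z$ is a maximizer; it exists
since the empty factor is better for very negative $\mu$. For this $\mu$, some maximizer has a
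smaller value of $\beta$. The maximizers span a face of $P$ on which $Z$ does not minimize $\beta$.
So $Z$ is adjacent to an extreme factor with a smaller value of $\beta$.

Starting from $Z_0$, at most $b$ such steps lead to an extreme factor $Z^*$ with $\beta(Z^*)=0$. It is
a factor of $K$ lying in $K[U]$, and comparing it with the empty factor gives $w(Z^*)\ge0$. It is
nonempty, because $\delta(Z_0,Z^*)\le2b<|U|\le\delta(Z_0,\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{proximity}]
As $W$ is cubic, a graph with a $W$-minor contains a subdivision of $W$. So by (iii) and Lemma
\ref{ring}, $K$ does not have $g+1$ disjoint subgraphs with a $W$-minor. For each planar graph $W$,
any graph without $t$ such subgraphs has $O(t\log(t+1))$ vertices whose deletion destroys all
$W$-minors \cite{CHJR}, and graphs with no $W$-minor have bounded treewidth \cite{RS}. So there is a
set $S$ of $O(g\log(g+1))$ vertices such that $K-S$ has treewidth at most an absolute constant $\tau$.

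If $N\le10\Delta|S|$ we are done, so assume otherwise. Let $s:=10\Delta(\tau+1)$. In a rooted tree
decomposition of $K-S$, repeatedly take a lowest bag whose subtree holds more than $s$ remaining
vertices, put the remaining vertices of this bag in a set $S'$, and discard the vertices of the
subtree. Then $|S'|\le(\tau+1)N/s=N/(10\Delta)$, and every component of $K-S-S'$ has at most $s$
vertices.

In total, at most $\Delta|S\cup S'|\le N/5$ edges leave these components. So the components that
violate the hypothesis of Lemma \ref{region} have at most $2N/5$ vertices together. Since
$|S\cup S'|\le N/5$, the other components have at least $2N/5$ vertices. By Lemma \ref{region} and
(iii) there are at most $g$ of them. Hence $\delta(X,Y)\le N\le5sg/2$.
\end{proof}

\begin{corollary}\label{nearalg}
Under the assumptions of Theorem \ref{proximity}, we can find a factor of weight $w(X)-g$, or decide
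that none exists, in deterministic time $n^{O(g\log(g+1))}$ times a polynomial in the input size.
\end{corollary}
\begin{proof}
Compute $X$ by Theorem \ref{DP}. Enumerate all choices of one block per vertex that differ from the
blocks of $X$ at no more vertices than the bound of Theorem \ref{proximity}. There are
$n^{O(g\log(g+1))}$ choices.

For each choice apply Tutte's reduction to perfect matchings. Replace each edge $uv$ by nodes
$p_{uv},p_{vu}$ joined by an edge of weight $w(uv)$. Replace each vertex $v$ with chosen block
$\{a,a+2,\dots,b\}$ by $d_v(H)-a$ nodes, join them to all the nodes $p_{vu}$, and join $(b-a)/2$
disjoint pairs of them, all by edges of weight $0$. The edges $p_{uv}p_{vu}$ in a perfect matching
form a factor with the chosen blocks and the same weight, and every such factor arises.

All these matchings have integer weight at most $w(X)$. So $w(X)-g$, if attained, is among the $g+1$
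largest weights of perfect matchings. By \cite[Theorem 9]{EHTW}, the $\ell$-th largest such weight is
the maximum weight of a perfect matching containing a suitable set of at most $2(\ell-1)$ edges. We
try all sets of at most $2g$ edges.
\end{proof}

\section{Factors with fewer edges}
\label{fewer}

In this section $B$ is a fixed finite set with short gaps that contains $0$ and $1$, and
$\Delta=\max B$. We show that a $B$-factor can be taken apart in small steps. The first lemma says
that a walk which never repeats an edge can nearly trap itself quickly.

\begin{lemma}\label{trap}
Let $G$ be a simple graph with $N\ge2$ vertices and maximum degree at most $\Delta$. From any vertex
there is a trail of length at most $L=O((\log N)^{\lfloor\Delta/2\rfloor})$ whose last vertex is
incident with at most one edge outside the trail.
\end{lemma}
\begin{proof}
Let $\lambda:=\lfloor\log N\rfloor+1$, and define $\ell_0:=0$ and
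$\ell_{j+1}:=2(\lambda+1)(\ell_j+1)$. We prove the following by induction on $j$, for all simple
graphs with $N$ vertices and all starting vertices:
\begin{quote}
There is a trail of length at most $\ell_j$ whose last vertex is incident either with at most one
edge outside the trail, or with at least $2j$ edges of the trail.
\end{quote}
For $j=\lfloor\Delta/2\rfloor$ the second alternative implies the first, and the lemma follows. For
$j=0$ take the empty trail.

Assume the statement for $j$. We build a binary tree of depth $\lambda$ whose nodes are trails from
the starting vertex. The root is the trail given by the statement for $j$. Let $T$ be a node, with
last vertex $p$. If $p$ has at most one edge outside $T$, we stop, as $T$ will do for $j+1$.
Otherwise choose two edges at $p$ outside $T$. For each of them, obtain a child of $T$ by appending
that edge, and then the trail given by the statement for $j$ in the graph of the edges still unused.
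All nodes have length at most $(\lambda+1)(\ell_j+1)$. If we never stop, the last vertex of every
node is incident with at least $2j$ of its edges.

Since $2^\lambda>N$, two leaves of the tree end at the same vertex. Write them as $TS'$ and $TS''$,
where $T$ is their last common ancestor, ending at $p$. Then $S'\cup S''$ contains a closed trail
through $p$. This is clear if $S'$ or $S''$ returns to $p$. If neither does, they start towards two
distinct neighbors of $p$ and connect these neighbors while avoiding $p$. Appending the closed trail
to $T$ gives a trail of length at most $\ell_{j+1}$ that ends at $p$ and has at least $2j+2$ edges
at $p$.
\end{proof}

Call a vertex {\em bad} if its degree is not in $B$.

\begin{lemma}\label{repair}
Let $G$ be as in Lemma \ref{trap} and let $v$ be bad. By deleting at most $L$ edges of the component
of $v$, we can bring the degree of $v$ into $B$ without creating a new bad vertex.
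\end{lemma}
\begin{proof}
Let $v=v_0,v_1,\dots,v_s$ be the trail of Lemma \ref{trap}, and let $G_i$ be $G$ without the first
$i$ edges of the trail. As $d_{v_s}(G_s)\le1$, there is a first index $i$ with $d_{v_i}(G_i)\in B$.
Consider any vertex $u\ne v_i$ whose degree differs in $G$ and $G_i$, and let $i'<i$ be the last
index with $v_{i'}=u$. Then $d_u(G_{i'})\notin B$ and $d_u(G_i)=d_u(G_{i'})-1$. Since gaps are short,
$d_u(G_i)\in B$. So $G_i$ is as required.
\end{proof}

\begin{theorem}\label{sizes}
Let $G$ be a simple graph with $N\ge2$ vertices and all degrees in $B$, and let $R:=2\Delta(L+1)$, so
that $R^2=O((\log N)^\kappa)$. Then $G$ has a $B$-factor with exactly $e$ edges for every
$0\le e\le|G|-R^2$.
\end{theorem}
\begin{proof}
As long as some component has at least two edges, choose an edge $uv$ in it and delete all other
edges at $u$ and $v$. This creates at most $2\Delta-2$ bad vertices, which we repair one by one using
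Lemma \ref{repair}. The step deletes at least one and at most $R$ edges. It makes $uv$ an isolated
edge and keeps all earlier isolated edges. We obtain $B$-factors $G=G_0\supset\cdots\supset G_s$,
where $G_i$ has at least $i$ isolated edges and $G_s$ is a matching.

Let $i$ be the last index with $|G_i|\ge e$. If $i=s$, take any $e$ edges of $G_s$. Otherwise
$|G|-(i+1)R\le|G_{i+1}|<e\le|G|-R^2$, so $i\ge R$, while $|G_i|-e<R$. So we can delete $|G_i|-e$
isolated edges from $G_i$.
\end{proof}

The factor can be found in time $\Delta^{O(L)}N^{O(1)}$, by searching exhaustively for the trails.

\medskip\noindent{\bf Example \ref{example} continued.}
{\em Let $B=\{0,1,3\}$ and let $H$ be cubic with girth $\gamma$. The edges missing from a $B$-factor
form a graph with no vertex of degree $1$. So none of the sizes $m-\gamma+1,\dots,m-1$ is attained.
Since $\gamma$ can be of order $\log n$, the term $R^2=O(\log^2n)$ in Theorem \ref{sizes} cannot be
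replaced by $o(\log n)$.}

\section{A quasi-polynomial algorithm}
\label{algorithm}

Let $B$ be as in Section \ref{fewer}. Then $-f_B(x)$ is the least $i\ge0$ with $x-i\in B$. Hence
$f_B(G)\ge-j$ if and only if we can bring all degrees of $G$ into $B$ by {\em detaching} at most $j$
edge ends, that is, by moving them to new leaves.

For $0\le j\le2m$ we express this by a weighted factor problem $I_j$. Its vertices are the vertices
$u$ of $H$, with lists $B\cap\{0,\dots,d_u(H)\}$; two vertices $p_{uv},p_{vu}$ with list $\{1\}$ for
each edge $uv$ of $H$; and a vertex $z$ with list $\{0,\dots,j\}$. Each $p_{uv}$ is joined to $u$ and
to $z$ by edges of weight $0$, and to $p_{vu}$ by an edge of weight $-1$. In a factor, the edge
$p_{uv}p_{vu}$ means that $uv$ is not chosen, and the edge $p_{uv}z$ means that $uv$ is chosen and
its end at $u$ is detached. So $I_j$ always has a factor, and
\begin{equation}\label{encode}
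\text{$I_j$ has a factor of weight $e-m$}\iff
\text{some $G\subseteq H$ has $|G|=e$ and $f_B(G)\ge-j$.}
\end{equation}
Let $R$ be the number in Theorem \ref{sizes} for $N=n+2m$.

\medskip\noindent{\bf Algorithm for PDSO with $f_B$.} For $j=0,1,\dots,2m$ do the following.
\begin{enumerate}
\item Find a factor $X$ of $I_j$ of maximum weight, and put $g:=m+w(X)-e$. Let $G'$ be the graph with
$m+w(X)$ edges that $X$ describes, with the ends detached.
\item If $g<0$, go to the next $j$. If $g=0$, output the edges of $G'$ and stop.
\item If $g\ge R^2$, find a $B$-factor of $G'$ with $e$ edges by Theorem \ref{sizes}, output its
edges, and stop.
\item If $0<g<R^2$, search for a factor of $I_j$ of weight $w(X)-g$ by Corollary \ref{nearalg}. If
there is one, output the edges it chooses and stop. Otherwise go to the next $j$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{main}, part 3(a)]
The graph $G'$ is simple, has at most $n+2m$ vertices, and has all degrees in $B$, since $1\in B$. So
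Theorem \ref{sizes} applies in step 3. A $B$-factor of $G'$ uses at most $j$ detached ends, so its
edges form a subgraph $G\subseteq H$ with $f_B(G)\ge-j$. The lists of $I_j$ satisfy the assumptions
of Corollary \ref{nearalg}. By \eqref{encode}, the algorithm therefore stops at the least $j$ for
which some subgraph with $e$ edges has value at least $-j$, and it outputs such a subgraph. This $j$
is at most $2m$.

The instance $I_j$ has $O(n^2)$ vertices, and step 4 is run only with $g=O((\log n)^\kappa)$. This
step dominates the running time and gives the stated bound.
\end{proof}

\begin{question}\label{q1}
Is Exact $B$-Factor solvable in quasi-polynomial time, possibly with randomization, for every finite
$B$ with short gaps? For $B=\{0,2,3\}$, Theorem \ref{proximity} applies but Theorem \ref{sizes}
fails, as a long cycle shows.
\end{question}

\section{Hardness with short gaps}
\label{hard}

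In both hardness proofs we describe a factor by the set $D$ of edges that it omits. We need a gadget
that raises degrees by edges which are expensive to omit. It uses graphs of large girth, which we
construct as Margulis does \cite{Mar}.

Fix $d\ge3$ and let $\ell\ge2$. The matrix
$M=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose generate a free
group, so the matrices $M_i:=M^iM^TM^{-i}$, $i=1,\dots,d$, are free generators of a subgroup. A
reduced word of length at most $\ell$ in them has entries of absolute value $2^{O(\ell)}$. So for a
suitable prime $p=2^{O(\ell)}$, no such nonempty word is the identity modulo $p$. Take two copies of
$SL_2(\Z_p)$, and join each $x$ in the first to each $xM_i$ in the second. This gives, in time
$2^{O(\ell)}$, a simple $d$-regular graph of girth greater than $\ell$.

A {\em $(d,\ell)$-blocker} is a copy of this graph from which one edge $ab$ is removed, together with
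two new edges that attach $a$ and $b$ to vertices outside it, possibly the same one. Its {\em inner}
vertices are those of the copy, and they all have degree $d$.

\begin{lemma}\label{blocker}
If an edge set $D$ contains an edge of a $(d,\ell)$-blocker and has degree $1$ at no inner vertex,
then $D$ contains at least $\ell$ edges of the blocker.
\end{lemma}
\begin{proof}
Consider the edges of $D$ within the copy, and add $ab$ if both attaching edges are in $D$. This is a
nonempty subgraph of the regular graph with at most one vertex of degree $1$. So it contains a cycle,
and the cycle has more than $\ell$ edges.
\end{proof}

Now let $B$ be as in part 3 of Theorem \ref{main}, and let $h$ be the least integer in $\N\setminus B$.
Then $h\ge2$ and $h+1\in B$. We reduce from the following problem.

\medskip\noindent{\bf Cubic CSP.}
We are given a simple cubic graph with $r$ vertices, called variables, and $q=3r/2$ edges, called
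constraints and numbered $0,\dots,q-1$. The variables $i$ have disjoint domains $\Sigma_i$ of size at
most $\sigma$, and each constraint $p=ii'$ has a relation $C_p\subseteq\Sigma_i\times\Sigma_{i'}$.
Decide if we can choose a value for each variable so that all the relations hold.

\medskip
By repeatedly deleting values, we may assume that every $a\in\Sigma_i$ occurs in a pair of $C_p$ for
each constraint $p$ at $i$. If a domain becomes empty, the answer is no. As in the classical
reductions to subset sum, we pack several counts into one number. Let
$$w_p\ :=\ q2^q+2^p,\qquad g\ :=\ \sum_{p=0}^{q-1}w_p\ =\ q^22^q+2^q-1\ .$$

\begin{lemma}\label{numbers}
The only solution of $\sum_px_pw_p=g$ in nonnegative integers is $x_0=\cdots=x_{q-1}=1$.
\end{lemma}
\begin{proof}
If $\sum_px_p\ge q+1$, the left side is at least $(q+1)q2^q>g$. If $\sum_px_p\le q-1$, it is at most
$(q-1)(q2^q+2^{q-1})<g$. So $2^q-1=\sum_px_p2^p$ is a sum of exactly $q$ powers of two. If two of
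them were equal, repeated merging would give a binary expansion of $2^q-1$ with fewer than $q$ ones.
So all $x_p\le1$, and then all $x_p=1$.
\end{proof}

\begin{theorem}\label{reduction}
From an instance of Cubic CSP we can construct, in time $2^{O(g)}\sigma^{O(1)}$, a graph $H$ of
maximum degree $h+1$ and an integer $e$, such that $H$ has a $B$-factor with exactly $e$ edges if and
only if the instance is satisfiable.
\end{theorem}
\begin{proof}
Let $\rho:=\lceil\log(\sigma+1)\rceil+g+1$. For $2\le k\le\sigma+1$, a {\em tree with $k$ ports} is
obtained as follows. Take a rooted tree with $k$ leaves and depth at most $\lceil\log k\rceil$ in
which every other vertex has two children. Extend each leaf by a path, called a {\em tail}, down to
depth exactly $\rho$. The ends of the tails are the {\em ports}, and the root is called a
{\em terminal}. Every tail has more than $g$ edges.

We first build a subcubic graph, the {\em skeleton}. For each variable $i$ and each $a\in\Sigma_i$,
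take a vertex $s_a$. For each of the three constraints $p$ at $i$, take two trees $T_{a,p}$ and
$T'_{a,p}$.
\begin{itemize}
\item The tree $T_{a,p}$ has two ports. One is identified with $s_a$. The other is identified with a
port of $T'_{a,p}$, and is called the {\em shared} port.
\item The tree $T'_{a,p}$ has one further port for each pair of $C_p$ that contains $a$.
\item For each pair $(a,a')\in C_p$, the two ports of this pair are joined by a new path with $w_p$
edges, called a {\em link}.
\end{itemize}
Let $t$ be the number of terminals, which is even. We obtain $H$ by attaching
$(h+1,\ell)$-blockers, with $\ell:=2\rho+g+1$, until every terminal has degree $h$ and every other
skeleton vertex has degree $h+1$. This is possible if the total missing degree is even. If it is odd,
then $h+1$ is odd, and we first add one isolated nonterminal vertex to the skeleton. As
$\ell=O(g+\log\sigma)$, the construction takes the stated time.

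Since $B$ contains every integer from $0$ to $h+1$ except $h$, the graph $H\setminus D$ is a
$B$-factor if and only if
\begin{equation}\label{valid}
d_v(D)\ge1\ \text{ for every terminal $v$},\qquad d_v(D)\ne1\ \text{ for every other vertex $v$}.
\end{equation}
We set $e:=|H|-t\rho-g$, so we are looking for $D$ satisfying \eqref{valid} with $|D|=t\rho+g$.

\medskip
Suppose a satisfying assignment is given. For each constraint, put in $D$ the link of the chosen
pair. For each chosen value $a$ and each constraint $p$ at its variable, add the path from the root
of $T_{a,p}$ to $s_a$, and the path from the root of $T'_{a,p}$ to the chosen link. For each other
value $a$ and each such $p$, add the paths from both roots to the shared port. Then \eqref{valid}
holds and $|D|=t\rho+g$.

\medskip
Conversely, let $D$ satisfy \eqref{valid} with $|D|=t\rho+g$. From each terminal, walk down its tree
along edges of $D$. By \eqref{valid}, we either reach a port, after $\rho$ edges, or find an edge of
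$D$ that attaches a blocker to a vertex of the tree which is not a port. Each blocker can serve at
most two terminals in this way. So if $k\ge1$ blockers meet $D$, Lemma \ref{blocker} gives
$$|D|\ \ge\ (t-2k)\rho+k\ell\ >\ t\rho+g\ ,$$
which is false. Hence $D$ lies in the skeleton. It contains a path from the root to a port in each
tree, and exactly $g$ further edges.

A nonterminal vertex of degree $2$ in the skeleton has both or neither of its edges in $D$. A further
edge of $D$ inside a tree would lead down to a second port, and then the whole tail of that port
would lie in $D$. This is more than $g$ further edges. So each tree contains exactly one path, and
the $g$ further edges form whole links. By Lemma \ref{numbers}, $D$ contains exactly one link for
each constraint $p$. Let $c_p\in C_p$ be the pair of this link.

The path in $T_{a,p}$ ends at the shared port if and only if the path in $T'_{a,p}$ does. The latter
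path ends elsewhere if and only if it ends at a link in $D$, that is, if and only if $c_p$ contains
$a$. So for $a\in\Sigma_i$, the degree of $s_a$ in $D$ is the number of constraints $p$ at $i$ for
which $c_p$ contains $a$. These degrees sum to $3$ over $a\in\Sigma_i$, and by \eqref{valid} none of
them is $1$. So a single value $a\in\Sigma_i$ occurs in all three pairs. These values satisfy the
instance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 3(b)]
Cubic CSP is W[1]-hard with parameter $r$. To see this, write $k$-Clique, $k\ge4$, with $k$ variables
and $\binom k2$ constraints, and replace each variable by a cycle of $k-1$ copies that are
constrained to be equal. Since $g$ depends only on $r$, Theorem \ref{reduction} turns a polynomial
algorithm for Exact $B$-Factor into a fixed-parameter algorithm for Cubic CSP. This would give
FPT $=$ W[1].

Under ETH, $3$-colorability of a graph with $s$ vertices and edges in total cannot be decided in time
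$2^{o(s)}$ \cite{IPZ}. We use Marx's embedding method, in the form of
\cite[Theorems 3.1 and 4.1]{KMPS}. For any even $r\ge6$ with $r\le s$, it converts such a graph into
an equivalent instance of Cubic CSP with at most $r$ variables and $\log\sigma=O((s/r)\log r)$, in
time polynomial in $s$ and $\sigma$. For large $s$ take $r:=2\lfloor(\log s)/6\rfloor$. Then
$q\le(\log s)/2$, so $g=O(\sqrt s\log^2s)$. Theorem \ref{reduction} produces, in time $2^{o(s)}$, a
graph with $n$ vertices where
$$\log n\ =\ O(g+\log\sigma)\ =\ O\!\left(\frac{s\log\log s}{\log s}\right).$$
An algorithm running in time $n^{o(\log\log n/\log\log\log n)}$ would then decide $3$-colorability
in time $2^{o(s)}$.
\end{proof}

\begin{question}\label{q2}
Is Exact $\{0,1,3\}$-Factor solvable in time $n^{(\log\log n)^{O(1)}}$?
\end{question}

\section{Hardness with a long gap}
\label{long}

It remains to treat the sets with a gap of length at least two. Exact cover is the classical source
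of hardness for such gaps \cite{Lov,Cor}. Here all vertices have the same list, which contains $0$
and $1$, so we use blockers to keep the degrees high.

\begin{proof}[Proof of Theorem \ref{main}, part 2]
Let $i<d$ be successive elements of $B$ with $k:=d-i\ge3$. Since $0,1\in B$, we have $i\ge1$. Consider
a family of $q$ triples on $q$ elements in which every element lies in exactly three triples. It is
NP-complete to decide if some subfamily covers every element exactly once \cite{Gon}. We may assume
that $3$ divides $q$ and, taking two copies, that $q$ is even.

Take the incidence graph of the family, and add $k-3$ pendant edges at each triple. Attach
$(d,6k)$-blockers until every triple has degree $d$ and every element has degree $i+2$. This is
possible since the total missing degree $qi+q(i-1)$ is even. Call the resulting graph $H$. We claim
that an exact cover exists if and only if $H\setminus D$ is a $B$-factor for some $D$ with
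$|D|=2qk/3$.

Given an exact cover, let $D$ consist of the $k$ edges outside blockers at each of the $2q/3$ triples
not in the cover. Then all degrees of $H\setminus D$ lie in $\{0,1,i,d\}\subseteq B$.

Conversely, let $D$ be as in the claim, and suppose it meets $u$ blockers. As $d-1\notin B$, Lemma
\ref{blocker} shows that it has at least $6ku$ edges in blockers. Call a triple or an element
{\em spoiled} if one of these $u$ blockers is attached to it. At most $2u$ vertices are spoiled. An
unspoiled triple that meets $D$ must lose at least $k$ edges, so it loses all its $k$ edges outside
blockers. An unspoiled element must lose at least two edges, and these lead to triples.

Let $\mathcal T$ consist of the unspoiled triples that meet $D$, the spoiled triples, and the triples
containing a spoiled element. Every element lies in at least two members of $\mathcal T$, so
$|\mathcal T|\ge2q/3$. The last two kinds contribute at most $6u$ triples, so
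$$k|\mathcal T|\ \le\ (|D|-6ku)+6ku\ =\ 2qk/3\ .$$
Hence every element lies in exactly two members of $\mathcal T$, and the triples outside
$\mathcal T$ form an exact cover.
\end{proof}

\end{document}
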